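# The Optimal Price of Corruption in Unconstrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization on $\mathbb R^d$ when an adversary may alter the gradients shown to the learner. Let $G$ bound the true gradients and let $k$ measure the corruption. Zhang and Cutkosky (2025) obtained regret $\tilde O(\|u\|G(\sqrt T+k))$ when $G$ and $k$ are known, and an extra penalty $\tilde O(k(\|u\|^2+G^2))$ when only $k$ is known. They left open whether the factor $k$ in this penalty is needed. We sharpen both theorems and extend them to unknown $k$. For known $G$ and $k$ we determine the optimal regret up to a constant factor, logarithms included. For unknown $G$ we remove every logarithm from the penalty and prove that the factor $k$ is necessary. When neither is known, a single algorithm has penalty $\tilde O((k+1)^2(\|u\|^2+G^2))$ for all $k\le\sqrt T$ at once, where the earlier guarantee was $\tilde O(\sqrt T(\|u\|^2+G^2))$. This trade-off is optimal up to logarithms.

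## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t\in\mathbb R^d$ in each round and then pays $\ell_t(w_t)$ for a convex loss $\ell_t$. With $g_t\in\partial\ell_t(w_t)$, its regret against a comparator $u$ is
$$R_T(u):=\sum_{t=1}^T\langle g_t,w_t-u\rangle\ \ge\ \sum_{t=1}^T\big(\ell_t(w_t)-\ell_t(u)\big).$$
Throughout, $U=\|u\|$. If a bound $G\ge\max_t\|g_t\|$ is given, one can guarantee $R_T(u)\le\epsilon G+\tilde O(UG\sqrt T)$ for all $u$ (Streeter & McMahan, 2012; Orabona & Pál, 2016). Without such a bound some penalty is unavoidable (Cutkosky & Boahen, 2017; Mhammedi & Koolen, 2020). Cutkosky and Mhammedi (2024) showed that a penalty of $\tilde O(U^2+G^2)$ suffices.

In our setting the learner sees only a possibly corrupted vector $\tilde g_t$, while regret is still measured with $g_t$. Van Erven et al. (2021) showed that $k$ outliers cost an additive $\Theta(kGD)$ on a domain of diameter $D$.

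The closest work is Zhang and Cutkosky (2025), who introduced the unconstrained problem. As far as we know, theirs are still the best bounds for it. Three gaps remain.

- For known $G$, their corruption term has order $kGU\ln^2T\,\ln(kU/\epsilon)$ when $kU\ge2\epsilon$. Their lower bound for general $U$ contains no logarithm.
- For unknown $G$, they ask whether the penalty $k(U^2+G^2)$ has the right dependence on $k$.
- Both algorithms take $k$ as input, and their bounds scale with that input even when the actual corruption is much smaller.

Later work on unknown Lipschitz constants (Zhao et al., 2026; Grand-Clément et al., 2026) concerns exact gradients. We claim no priority for the special case $k=0$ of our bounds.

**Contributions and Organization.** We address all three gaps with one protocol (Section 4). The table shows the term added to the basic rate $\epsilon G+\tilde O(UG\sqrt T)+O(kGU)$, with constants omitted.

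| Learner knows | Zhang & Cutkosky (2025) | This paper | Upper, lower bound |
|---|---|---|---|
| $G$ and $k$ | $kGU\ln^2T\,\ln(kU/\epsilon)$ | $kGU\ln(e+kU/\epsilon)$ | Theorems 5.1, 5.3 |
| $G$ only, any $k$ | not treated | $U^2+k^2G^2$ | Theorems 5.2, 5.4 |
| $k$ only | $\tilde O((k+1)(U^2+G^2))$ | $(k+1)(U^2+G^2)$ | Theorems 6.3, 6.6 |
| neither, $k\le\sqrt T$ | $\tilde O(\sqrt T(U^2+G^2))$ | $\tilde O((k+1)^2(U^2+G^2))$ | Theorems 6.4, 6.6 |

The first three rows are tight up to constants, and in the second the constant is also optimal. In those rows $G\sqrt T$ improves to $(\sum_t\|g_t\|^2)^{1/2}$. The last row is tight up to logarithms. Theorem 6.6 answers the question of Zhang and Cutkosky. Proofs are in the appendices.

## 2 Notation and Problem Setup

**Notation.** Norms are Euclidean. We write $z_+=\max(z,0)$, and $\mathrm{clip}_h$ for projection onto the centered ball of radius $h$. The symbols $O$ and $\Omega$ hide universal constants only, while $\tilde O$ also hides polylogarithmic factors.

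**Problem Setup.** Let $G>0$ and let $k\ge0$ be an integer. An instance $(g_t,\tilde g_t)_{t\le T}$ is *$(G,k)$-admissible* if $\|g_t\|\le G$ for all $t$ and
$$\sum_{t=1}^T\nu_t\le kG,\qquad \nu_t:=\min(\|g_t-\tilde g_t\|,G).\tag{1}$$
This is the model of Zhang and Cutkosky (2025), since their second condition, that at most $k$ rounds have $\|g_t-\tilde g_t\|\ge G$, follows from (1). Condition (1) holds whenever $k_{\rm count}:=|\{t:g_t\ne\tilde g_t\}|$ is at most $k$. Our upper bounds assume only (1). Our lower bounds hold already under $k_{\rm count}\le k$.

Fix $\epsilon>0$. We use the schedule $\alpha_t=\epsilon/(16\sqrt T)$ if $T$ is known and $\alpha_t=\epsilon/(48t)$ otherwise. Both are nonincreasing and satisfy
$$\sum_{t=1}^T\alpha_t(\sqrt t-\sqrt{t-1})\le\epsilon/16.\tag{2}$$
Our upper bounds share the term $\Gamma(u)$ defined by
$$V=\sum_{t=1}^T\|g_t\|^2,\qquad L=\ln\Big(e+\frac U{\alpha_T}\Big),\qquad \Gamma(u)=U\sqrt{VL}+UG(k+L).$$

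## 3 Challenges in Reaching the Optimal Rate

Suppose the learner updates with clipped vectors $\hat g_t$, and let $C=\sum_t\|g_t-\hat g_t\|$. Its true regret can exceed the regret it observes by up to $C(\max_t\|w_t\|+U)$. Since iterates may grow exponentially, the analysis needs a negative term in $\max_t\|w_t\|$.

Zhang and Cutkosky (2022, 2025) create such a term by regularization. For known $G$ they approximate the maximum by an $\ell_p$ norm with $p=\ln T$, which costs the factor $\ln^2T$. For unknown $G$ they also add a quadratic regularizer whenever the maximum doubles, which costs further logarithms.

A second difficulty appears when $G$ and $k$ are both unknown. A few very large observations may be genuine, in which case the learner must retreat toward the origin. They may also be fake, in which case retreating is expensive. Without $k$, counting them does not separate the two cases.

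## 4 Robustification through the Running Maximum

We write $w_t=x_tv_t$, with a magnitude $x_t\ge0$ and a direction $v_t$ in the unit ball, following Cutkosky and Orabona (2018). The magnitude increases with a cumulative reward $S_{t-1}$. Our main change is to subtract $\Lambda(M_t)$ from this reward, where $M_t=\max_{i\le t}x_i$ includes the point about to be played.

> **Algorithm 1 (General protocol).**
>
> **Input:** $\epsilon>0$; $\beta\ge0$; a continuous nondecreasing $\Lambda:[0,\infty)\to[0,\infty)$ with $\Lambda(0)=0$; thresholds $0\le h_1\le h_2\le\cdots$, with $h_t$ available before round $t$.
>
> Set $S_0=M_0=\sigma_1=0$ and $v_1=0$. For $t=1,\dots,T$:
>
> 1. Put $H_t=h_t+\sigma_t$, $\;N_t=H_t^2+\sum_{i<t}y_i^2$, and
> $$p_t(r)=8\sqrt{N_t\ln(1+r/\alpha_t)}+4H_t\ln(1+r/\alpha_t).$$
> 2. If $S_{t-1}\le\Lambda(M_{t-1})$, put $x_t=0$. Otherwise let $x_t>0$ solve
> $$p_t(x_t)+\Lambda(\max(M_{t-1},x_t))=S_{t-1}.$$
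> 3. Put $M_t=\max(M_{t-1},x_t)$. Play $w_t=x_tv_t$ and receive $\tilde g_t$.
> 4. Put $\hat g_t=\mathrm{clip}_{h_t}(\tilde g_t)$ and $\xi_t=\|\tilde g_t-\hat g_t\|$.
> 5. Put $s_t=\min(\xi_t,\sigma_t)$ and $\sigma_{t+1}=\sigma_t+\min(\beta x_t,\xi_t-s_t)$.
> 6. Put $y_t=-\langle\hat g_t,v_t\rangle-s_t$ and $S_t=S_{t-1}+y_t$.
> 7. Put $v_{t+1}=\mathrm{clip}_1\big(v_t-\sqrt2\,\hat g_t/(\sum_{i\le t}\|\hat g_i\|^2)^{1/2}\big)$, with $0/0=0$.

The hints $H_t$ are nondecreasing and $|y_t|\le H_t$. If $S_{t-1}>0$ then $H_t>0$, so the equation in step 2 has a unique solution. A round takes $O(d)$ arithmetic operations and the solution of one monotone scalar equation. Step 5 is needed only when both $G$ and $k$ are unknown. With $\beta=0$ it gives $s_t=\sigma_t=0$.

Clipping with hints comes from Cutkosky (2019). The function $p_t$ is a variant of the derivative of the regularizer of Jacobsen and Cutkosky (2022). The following lemma describes the effect of $\Lambda$. From now on $M=M_T$.

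**Lemma 4.1.** *For every $U\ge0$,*
$$\sum_{t=1}^Ty_t(U-x_t)\le\frac{\epsilon H_T}2+8U\sqrt{L\sum_{t=1}^Ty_t^2}+12UH_TL+\int_0^M(U-r)\,d\Lambda(r).$$

The integrand is negative for $r>U$, so every excursion beyond the comparator lowers the bound. Adding the direction learner gives our regret decomposition.

**Proposition 4.2.** *Suppose the instance is $(G,k)$-admissible and $h_T\le2G$. Let $c_t=\|g_t-\hat g_t\|$ and $\sigma=\sigma_{T+1}$. Then*
$$R_T(u)\le\frac{\epsilon h_T}2+35\,\Gamma(u)+\underbrace{\sum_tc_t(x_t+U)}_{\text{ERROR}}+\underbrace{\int_0^M(U-r)\,d\Lambda(r)}_{\text{RESERVE}}+\underbrace{\sigma\Big(\frac\epsilon2+16UL\Big)+\sum_ts_t(5U-x_t)}_{\text{CHARGE}}.$$
*If $\beta=0$, then $\text{CHARGE}=0$.*

For example, take $\Lambda(r)=\gamma r$ and recall that $C=\sum_tc_t$. Maximizing over $M$ gives
$$\text{ERROR}+\text{RESERVE}\le CU+(C+\gamma U)M-\frac\gamma2M^2\le2CU+\frac\gamma2U^2+\frac{C^2}{2\gamma}.\tag{3}$$
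This choice of $\Lambda$ needs no knowledge of $C$, and (3) contains no logarithm.

## 5 Robust Learning with a Known Lipschitz Constant

### 5.1 The Algorithm and Regret Guarantees

In this section $h_t=G$ and $\beta=0$, so that $C\le2kG$. When $k$ is known we take $\Lambda$ logarithmic. The resulting rate is
$$\Phi(U)=UG\min\left\{T,\ \sqrt{T\ln\Big(e+\frac{U\sqrt T}\epsilon\Big)}+(k+1)\ln\Big(e+\frac{(k+1)U}\epsilon\Big)\right\}.$$

**Theorem 5.1.** *Let $\Lambda(r)=4kG\ln\max(1,8kr/\epsilon)$. On every $(G,k)$-admissible instance and for every $u$,*
$$R_T(u)\le\epsilon G+35\,\Gamma(u)+4kGU\ln\Big(e+\frac{16kU}\epsilon\Big).$$
*With the schedule for known $T$, moreover, $R_T(u)\le\epsilon G+O(\Phi(U))$.*

Running this algorithm with $k=\lceil\sqrt T\rceil$ covers all smaller corruption levels at a logarithmic cost. To cover every level at once, we take $\Lambda$ linear.

**Theorem 5.2.** *Let $\Lambda(r)=\gamma r$ with $\gamma>0$. For every $k$, every $(G,k)$-admissible instance and every $u$,*
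$$R_T(u)\le\epsilon G+39\,\Gamma(u)+\frac\gamma2U^2+\frac{C^2}{2\gamma},\qquad C\le2kG.$$

### 5.2 Lower Bounds

The rate $\Phi$ is optimal for all values of $T$, $k$, $\epsilon$ and $U$.

**Theorem 5.3.** *Suppose a learner guarantees $R_T(0)\le\epsilon G$ on all instances with $\|g_t\|,\|\tilde g_t\|\le G$ and $k_{\rm count}\le k$. Then for every $U>0$ there are such an instance and a comparator of norm $U$ with $R_T(u)=\Omega(\Phi(U))$.*

The two quadratic coefficients in Theorem 5.2 have product $1/4$. This value cannot be lowered.

**Theorem 5.4.** *Let $a,b\ge0$ be constants. Suppose that for every $T$ some learner guarantees, for all $u$ and all instances with $\|g_t\|,\|\tilde g_t\|\le1$,*
$$R_T(u)\le a\Big(\sum_t\|g_t-\tilde g_t\|\Big)^2+bU^2+\tilde O\big((1+U)(\sqrt T+k_{\rm count})\big),$$
*where the hidden factor is polylogarithmic in $T$ and $U$. Then $ab\ge1/4$.*

Taking $a=b=0$ shows that no single learner attains the rate of Theorem 5.1 for all $k$.

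## 6 Robust Learning with an Unknown Lipschitz Constant

### 6.1 Thresholding and Error Correction

We use the order statistic of van Erven et al. (2021) as a clipping threshold. Given an integer $K\ge0$, the *top-$K$ filter* sets $h_t$ to the $(K+1)$-th largest entry of the list $\|\tilde g_1\|,\dots,\|\tilde g_{t-1}\|$ padded with $K+1$ zeros. It can be maintained with a heap of size $K+1$. For the analysis, define
$$\bar\xi_t=\big(\min(\|\tilde g_t\|,2G)-h_t\big)_+\le\min(\xi_t,2G).$$

**Lemma 6.1.** *On a $(G,k)$-admissible instance with $k\le K$, the top-$K$ filter satisfies*
$$h_t\le2G,\qquad c_t\le3\nu_t+\bar\xi_t,\qquad\sum_t\bar\xi_t\le(K+k+1)G,\qquad\sum_ts_t\le\sum_t\bar\xi_t+k\sigma.$$

If $K=k$, this gives $C\le(5k+1)G$, and (3) is enough. If $K$ is only a loose upper bound such as $\sqrt T$, then (3) produces a term of order $K^2G^2/\gamma$.

Step 5 of the protocol removes this term. It charges the clipped part of each observation to the learner as a loss, up to a cap $\sigma_t$. When the cap is exceeded, it rises in proportion to the current magnitude $x_t$. This is related to the regularization that Cutkosky and Mhammedi (2024) apply on clipped rounds. Here the cap must in addition limit the damage done by fake observations.

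**Lemma 6.2.** *If $\beta>0$, then*
$$\sum_t(\bar\xi_t-s_t)x_t\le\frac{4G^2}\beta+2GM-\frac{(\sigma-2G-\beta M)_+^2}{2\beta}.$$

The right side does not depend on $K$. Its negative term compensates for fake observations that push $\sigma$ far above $G$.

### 6.2 Regret Guarantees

Both theorems below use $\Lambda(r)=\gamma r$ with $\gamma>0$.

**Theorem 6.3 (known $k$).** *Use the top-$k$ filter and $\beta=0$. For every $G$, every $(G,k)$-admissible instance and every $u$,*
$$R_T(u)\le\epsilon G+45\,\Gamma(u)+\frac\gamma2U^2+\frac{(5k+1)^2G^2}{2\gamma}.$$
*In particular, $\gamma=5k+1$ gives the penalty $\frac{5k+1}2(U^2+G^2)$.*

With $\gamma=\gamma_\alpha(k+1)$ in their notation, this implies the bound in Theorem 6.1 of Zhang and Cutkosky (2025) for every setting of their parameters. Our penalty has no logarithmic factor and needs no initial guess for $G$. Their filter does use less memory: a constant amount, against $O(k)$ here.

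**Theorem 6.4 (unknown $k$).** *Use the top-$K$ filter and $0<\beta\le\gamma$. For every $G$, every $k\le K$, every $(G,k)$-admissible instance and every $u$,*
$$R_T(u)\le O\left[\epsilon G+\beta\epsilon^2+\Gamma(u)+KGU+\big(\gamma+\beta(k+L)^2\big)U^2+\Big(\frac1\beta+\frac{(k+1)^2}\gamma\Big)G^2\right].$$

The input $K$ appears only in the term $KGU$, which is within the usual rate when $K=\lceil\sqrt T\rceil$. Substituting this value gives the following.

**Corollary 6.5.** *Fix $\kappa\ge1$ and set $K=\lceil\sqrt T\rceil$, $\gamma=\kappa$, $\beta=1/\kappa$ and $\epsilon=1$. Simultaneously for all $G$ and all $k\le\sqrt T$,*
$$R_T(u)\le O\left[1+UG\big(\sqrt{TL}+L\big)+\Big(\kappa+\frac{(k+L)^2}\kappa\Big)(U^2+G^2)\right].$$

Thus $\kappa$ acts as a guess for $k$, and the guarantee survives a guess that is too low. To cover the same range of $k$, the earlier theorem must be applied with input $\sqrt T$, which gives the penalty $\tilde O(\sqrt T(U^2+G^2))$. Our choice $\kappa=\sqrt T$ recovers that bound. The choice $\kappa=1$ improves it by a factor of about $\sqrt T/(k+L)^2$, which is polynomial in $T$ when $k\le T^{1/4-\delta}$ for a fixed $\delta>0$.

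### 6.3 Lower Bounds

**Theorem 6.6.** *Let $m=k+1$, $T\ge2m$, $h>0$ and $0<A_0\le A_k$. Suppose that for both $i\in\{0,k\}$ a learner guarantees*
$$R_T(u)\le\tfrac1{16}TGU+A_iG^2+B_iU^2\tag{4}$$
*whenever $k_{\rm count}\le i$, $\;G:=\max_t\|g_t\|\in[h,2Th]$ and $U\le16A_kTh$. Then:*

*(a) $A_kB_0\ge m^2/8$.*

*(b) If also $A_k\le A_0T^2/m^2$, then $A_0B_k\ge m^2/128$.*

Hypothesis (4) allows regret linear in $T$, and it involves only polynomial ranges of $G$ and $U$. It therefore covers any leading term $\tilde O(UG(\sqrt T+k))$ with $k\le T/\mathrm{polylog}\,T$. Terms such as $\epsilon G$ are absorbed into $A_iG^2$ by taking $h$ large.

For a learner that knows $k$ and has penalty $AG^2+BU^2$, part (a) gives $AB\ge(k+1)^2/8$. **The factor $k$ in the penalty $k(U^2+G^2)$ is therefore necessary.** Theorem 6.3 attains $AB=(5k+1)^2/4$ for every ratio $A/B$.

For a learner that does not know $k$, the coefficients $A_0,B_0$ on clean data force $A_k=\Omega(m^2/B_0)$ and $B_k=\Omega(m^2/A_0)$. Theorem 6.4 matches both up to factors of $L$, with $A_0$ of order $1/\beta$ and $B_0$ of order $\gamma$. Its coefficients satisfy $A_k=O(m^2A_0)$, so the side condition in (b) holds for $m$ up to a constant multiple of $\sqrt T$.

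Finally, some restriction like $k\le K$ is unavoidable.

**Proposition 6.7.** *Let $A,B,G'>0$ and $K'\ge0$. Suppose a learner guarantees $R_T(u)\le K'G'U+AG'^2+BU^2$ for $U=G'\sqrt{A/B}$ on uncorrupted instances with $\max_t\|g_t\|=G'$. If $K'+3\sqrt{AB}\le k\le T$, then some instance with $\max_t\|g_t\|=1$ and $k_{\rm count}\le k$ has $R_T(0)\ge AG'$.*

Here $G'$ may be an arbitrarily large power of $T$. So a learner with clean regret $\tilde O(UG\sqrt T+U^2+G^2)$ has no polynomial guarantee once $k\ge T^{1/2+\delta}$.

## 7 Conclusion

Charging the learner for the running maximum of its iterates gives the optimal cost of corruption whenever $G$ or $k$ is known. A second, capped charge on clipped observations handles the case where neither is known. In that case we do not know whether $(k+L)^2$ can be replaced by $(k+1)^2$. We also do not know whether Theorem 6.3 can be achieved with a filter of constant memory.

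## A Analysis of the General Protocol

We begin with a one-step inequality.

**Lemma A.1.** *Let $\alpha,H>0$, $N\ge H^2$ and $|y|\le H$. Put $f(r)=\ln(1+r/\alpha)$ and*
$$p(r)=8\sqrt{Nf(r)}+4Hf(r),\qquad F(\theta)=\int_0^\infty(\theta-p(r))_+\,dr.$$
*Define $p^+$ and $F^+$ in the same way with $N+y^2$ in place of $N$. If $x\ge0$ satisfies $p(x)=\theta_+$, then*
$$F^+(\theta+y)-F(\theta)-yx\le4\alpha y^2/\sqrt N.$$

*Proof.* The left side equals $\int_0^\infty I(r)\,dr$, where
$$I(r)=(\theta+y-p^+(r))_+-(\theta-p(r))_+-y\,\mathbf 1\{r<x\}.$$
If $r<x$, then $\theta=p(x)>p(r)$, and
$$I(r)=\max\{p(r)-p^+(r),\ -y-(p(x)-p(r))\}.\tag{5}$$
If $r\ge x$, then $I(r)\le(p(x)+y-p(r))_+$. In both cases
$$I(r)\le J(r):=\big(|y|-|p(r)-p(x)|\big)_+.$$

Let $f_0=f(x)$, $X=x+\alpha=\alpha e^{f_0}$, and
$$\mu=\min\Big\{H,\ y^2\sqrt{(f_0+1/4)/N}\Big\}.$$
Since $|p(r)-p(x)|\ge4H|f(r)-f_0|$, the function $J$ vanishes unless $|f(r)-f_0|\le1/4$. On that range $r+\alpha\le e^{1/4}X\le4X/3$, and hence
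$$p'(r)=\frac{4\sqrt{N/f(r)}+4H}{r+\alpha}\ge\frac3X\max\Big\{H,\sqrt{\frac N{f_0+1/4}}\Big\}.$$
Substitute $z=p(r)-p(x)$ and use $\int_{\mathbb R}(|y|-|z|)_+dz=y^2\le H^2$. This gives $\int J\le X\mu/3$.

If $f_0<2$, then $X\mu/3\le\frac{e^2}2\alpha y^2/\sqrt N$, which proves the claim.

If $f_0\ge2$, consider the $r$ with $f_0-3/2\le f(r)\le f_0-1/2$. They form a subinterval of $(0,x)$ of length $(e^{-1/2}-e^{-3/2})X\ge X/3$. On it, $p(x)-p(r)\ge2H$, and
$$p^+(r)-p(r)\ge\frac{8y^2\sqrt{f_0-3/2}}{(1+\sqrt2)\sqrt N}\ge y^2\sqrt{\frac{f_0+1/4}N}.$$
By (5), $I\le-\mu$ on this interval. Therefore $\int I\le\int J-X\mu/3\le0$. ∎

**Proof of Lemma 4.1.** Rounds with $H_t=0$ form an initial segment on which $x_t=y_t=0$. If $H_T=0$ the claim is trivial, so assume $H_T>0$.

Let $\lambda_t=\Lambda(M_t)$. For rounds with $H_t>0$, let $F_t,F_t^+,p_t^+$ be the functions of Lemma A.1 with parameters $\alpha_t,H_t,N_t,y_t$, and put $P_t=F_t^+(S_t-\lambda_t)$. Put $P_t=0$ for $t=0$ and on the initial segment.

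Fix a round with $H_t>0$, and let $\theta_t=S_{t-1}-\lambda_t$. Both branches of step 2 give $p_t(x_t)=(\theta_t)_+$. We use three inequalities.

First, $F_t(S_{t-1}-\lambda_{t-1})\le P_{t-1}$. In the first such round both sides are zero. In later rounds it follows from $p_t\ge p_{t-1}^+$, which holds because $H_t$ is nondecreasing and $\alpha_t$ is nonincreasing.

Second, $F_t$ is convex, and $F_t'(\theta_t)$ is the length of $\{r:p_t(r)<\theta_t\}$, which is $x_t$. Hence
$$F_t(\theta_t)\le F_t(S_{t-1}-\lambda_{t-1})-(\lambda_t-\lambda_{t-1})x_t.$$

Third, $\lambda_t>\lambda_{t-1}$ forces $x_t=M_t$, so
$$(\lambda_t-\lambda_{t-1})x_t\ge\int_{M_{t-1}}^{M_t}r\,d\Lambda(r).$$

Combining these with Lemma A.1 at $\theta_t$ yields
$$P_t\le P_{t-1}+y_tx_t-\int_{M_{t-1}}^{M_t}r\,d\Lambda(r)+\frac{4\alpha_ty_t^2}{\sqrt{N_t}}.\tag{6}$$

Let $Y_t=(\sum_{i\le t}y_i^2)^{1/2}$. Since $N_t\ge Y_t^2$, we have $y_t^2/\sqrt{N_t}\le2(Y_t-Y_{t-1})$. Also $Y_t\le H_T\sqrt t$. As $\alpha_t$ is nonincreasing, summation by parts and (2) give
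$$\sum_t\frac{4\alpha_ty_t^2}{\sqrt{N_t}}\le8H_T\sum_t\alpha_t(\sqrt t-\sqrt{t-1})\le\frac{\epsilon H_T}2.$$

On the other side,
$$P_T\ge\int_0^U\big(S_T-\lambda_T-p_T^+(r)\big)\,dr\ge US_T-U\Lambda(M)-Up_T^+(U),$$
and $p_T^+(U)\le8Y_T\sqrt L+12H_TL$ because $L\ge1$. Summing (6) and rearranging proves the lemma. ∎

**Proof of Proposition 4.2.** Let $\hat V=\sum_t\|\hat g_t\|^2$. Step 7 is projected gradient descent on the unit ball with the usual adaptive step size. It guarantees
$$\sum_t\langle\hat g_t,v_t-v\rangle\le2\sqrt{2\hat V}\quad\text{for all }\|v\|\le1$$
(Streeter & McMahan, 2010; Orabona, 2019).

Write $u=Uv$ with $\|v\|=1$. Since $\langle\hat g_t,v_t\rangle=-y_t-s_t$,
$$\langle\hat g_t,w_t-u\rangle=(y_t+s_t)(U-x_t)+U\langle\hat g_t,v_t-v\rangle.$$
Therefore
$$R_T(u)\le\sum_ty_t(U-x_t)+\sum_ts_t(U-x_t)+3U\sqrt{\hat V}+\text{ERROR}.$$
Apply Lemma 4.1 to the first sum, with $H_T\le h_T+\sigma$. Since $0\le s_t\le\sigma$,
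$$8\sqrt{L\sum_ty_t^2}\le8\sqrt{L\hat V}+8\sqrt{L\sigma\sum_ts_t}\le8\sqrt{L\hat V}+4L\sigma+4\sum_ts_t.$$

Next, $\|\hat g_t\|\le\min(\|\tilde g_t\|,2G)\le\|g_t\|+2\nu_t$, and $\sum_t\nu_t^2\le kG^2$. Thus $\sqrt{\hat V}\le\sqrt V+2G\sqrt k$, and
$$11U\sqrt{L\hat V}+12Uh_TL\le11U\sqrt{LV}+11UG(k+L)+24UGL\le35\,\Gamma(u).$$
The terms containing $\sigma$ or $s_t$ add up to CHARGE. ∎

## B Regret Analysis with Known $G$

Clipping at $G$ is a projection onto a ball that contains $g_t$. So $c_t\le\min(\|g_t-\tilde g_t\|,2G)\le2\nu_t$, and $C\le\bar C:=2kG$.

**Proof of Theorem 5.1.** If $k=0$, then ERROR and RESERVE vanish. Otherwise put $r_0=\epsilon/(8k)$, so that $\Lambda(r)=2\bar C\ln\max(1,r/r_0)$.

If $M\le r_0$, then $\text{ERROR}+\text{RESERVE}\le\bar C(r_0+U)$. If $M>r_0$, then
$$\text{ERROR}+\text{RESERVE}\le2\bar Cr_0+\bar C\big(2U\ln(M/r_0)-M+U\big).$$
For $U>0$ we have $\ln(M/r_0)\le\ln(2U/r_0)+M/(2U)-1$. So in all cases, including $U=0$,
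$$\text{ERROR}+\text{RESERVE}\le2\bar Cr_0+2\bar CU\ln\Big(e+\frac{2U}{r_0}\Big)=\frac{\epsilon G}2+4kGU\ln\Big(e+\frac{16kU}\epsilon\Big).$$
Proposition 4.2 now gives the first claim.

For the second claim, the schedule for known $T$ satisfies both
$$L\le4\ln(e+U\sqrt T/\epsilon)\qquad\text{and}\qquad L\le\ln(e+U/\epsilon)+\ln(16\sqrt T).$$
Use the former in $U\sqrt{VL}$ and the latter in $UGL$. This gives the second branch of the minimum in $\Phi$. The first branch follows from $R_T(u)\le R_T(0)+UGT\le\epsilon G+UGT$. ∎

**Proof of Theorem 5.2.** Combine Proposition 4.2 with (3), and use $2CU\le4kGU\le4\Gamma(u)$. ∎

## C Regret Analysis with Unknown $G$

**Proof of Lemma 6.1.** A round with $\|\tilde g_t\|>2G$ has $\nu_t=G$, so there are at most $k\le K$ such rounds. Hence $h_t\le2G$. On those rounds $s_t\le\sigma$, and on all others $s_t\le\xi_t=\bar\xi_t$. This proves the first and last claims.

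Let $\bar g_t=\mathrm{clip}_{2G}(\tilde g_t)$. Then $\|g_t-\bar g_t\|\le\min(\|g_t-\tilde g_t\|,3G)\le3\nu_t$ and $\|\bar g_t-\hat g_t\|=\bar\xi_t$. This proves the second claim.

Since $h_t\le2G$, it is also the $(K+1)$-th largest entry of the padded list $\|\bar g_1\|,\dots,\|\bar g_{t-1}\|$. Appending $\|\bar g_t\|$ raises the sum of the $K+1$ largest entries by exactly $\bar\xi_t$. So $\sum_t\bar\xi_t$ equals the final value of that sum. As $\|\bar g_t\|\le G+\nu_t$, this value is at most $(K+1)G+kG$. ∎

**Proof of Lemma 6.2.** Let $\delta_t=\sigma_{t+1}-\sigma_t$ and $\delta_t'=\min(\sigma_{t+1},2G)-\min(\sigma_t,2G)$. We claim that
$$(\bar\xi_t-s_t)x_t\le\Big(\frac{2G}\beta+M\Big)\delta_t'-\frac{(\sigma_t-2G)_+\,\delta_t}\beta.\tag{7}$$
There are three cases.

- Suppose $\xi_t\le\sigma_t$. Then $s_t=\xi_t\ge\bar\xi_t$ and $\delta_t=\delta'_t=0$.
- Suppose $\xi_t>\sigma_t\ge2G$. Then $s_t=\sigma_t$, so the left side is at most $-(\sigma_t-2G)x_t$. Now use $x_t\ge\delta_t/\beta$.
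- Suppose $\xi_t>\sigma_t$ and $\sigma_t<2G$. Put $q=\min(\xi_t,2G)-\sigma_t\in(0,2G]$. Then $\delta_t'=\min(\beta x_t,q)$, and the left side is at most $qx_t=\delta_t'\max(q/\beta,x_t)$.

This proves (7). We have $\sum_t\delta_t'\le2G$. Since $\delta_t\le\beta M$, every $z\in[\sigma_t,\sigma_{t+1}]$ satisfies $\sigma_t\ge z-\beta M$. Hence
$$\sum_t(\sigma_t-2G)_+\delta_t\ge\int_0^\sigma(z-2G-\beta M)_+\,dz=\tfrac12(\sigma-2G-\beta M)_+^2.$$
Summing (7) completes the proof. ∎

**Proof of Theorem 6.3.** Lemma 6.1 with $K=k$ gives $h_T\le2G$ and $C\le3kG+(2k+1)G=(5k+1)G$. Combine Proposition 4.2 with (3), and use $2CU\le10\,\Gamma(u)$. ∎

**Proof of Theorem 6.4.** Put $Q=\epsilon/2+(5k+16L)U$ and $\rho=(\sigma-2G-\beta M)_+$. By Lemma 6.1 and then Lemma 6.2,
$$\begin{aligned}
\text{ERROR}+\text{CHARGE}&\le3kG(M+U)+6(2K+1)GU+\sigma Q+\sum_t(\bar\xi_t-s_t)x_t\\
&\le3kGU+6(2K+1)GU+\frac{4G^2}\beta+(3k+2)GM+\sigma Q-\frac{\rho^2}{2\beta}.
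\end{aligned}$$
Since $\sigma\le2G+\beta M+\rho$, maximizing over $\rho$ gives
$$\sigma Q-\frac{\rho^2}{2\beta}\le2GQ+\beta QM+\frac{\beta Q^2}2.$$
Add $\text{RESERVE}=\gamma UM-\gamma M^2/2$ and maximize over $M$. Proposition 4.2 then yields
$$R_T(u)\le\epsilon G+38\,\Gamma(u)+6(2K+1)GU+2GQ+\frac{4G^2}\beta+\frac{\beta Q^2}2+\frac{\big(\gamma U+(3k+2)G+\beta Q\big)^2}{2\gamma}.$$
Because $\beta\le\gamma$, the last term is at most $\frac32\big(\gamma U^2+(3k+2)^2G^2/\gamma+\beta Q^2\big)$. Finally, $2GQ\le\epsilon G+32\,\Gamma(u)$ and $Q^2=O(\epsilon^2+(k+L)^2U^2)$. ∎

## D Lower Bounds

All instances below use linear losses along one coordinate, so we take $d=1$. We may assume that the learner is deterministic. Indeed, replacing a randomized prediction by its mean preserves the expected regret on every fixed instance.

Lower bounds for unknown $G$ often follow a run of equal gradients with one large reversal (Cutkosky & Boahen, 2017; Mhammedi & Koolen, 2020; Cutkosky & Mhammedi, 2024). Corruption lets the reversal last $k+1$ rounds before the learner can respond.

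Fix $m=k+1$, $h>0$ and an integer $n\le T/m$. Split the first $nm$ rounds into $n$ blocks of length $m$, and define the following instances.

- The uncorrupted instance $\mathcal I_0$ has $g_t=-h$ on all $n$ blocks and $g_t=0$ afterwards.
- The instance $\mathcal I_j(G')$ agrees with $\mathcal I_0$ before block $j$. In block $j$ the true gradient is $G'$, but the learner is shown $-h$ in the first $k$ rounds of the block. All later gradients are zero, and no other round is corrupted.

Let $w_t$ be the predictions on $\mathcal I_0$, and put $W_j=h\sum_{t\le jm}w_t$. On $\mathcal I_0$,
$$R_T(U)=nmhU-W_n.\tag{8}$$

**Lemma D.1.**

*(i) If $R_T(0)\le E$ on $\mathcal I_j(h)$ for all $j\le n$, then $W_n\le(2^n-1)E$.*

*(ii) If $R_T(0)\le E_j$ on $\mathcal I_j(jh)$ for all $j\le n$, then $W_n\le(n+1)\sum_{j=1}^n\frac{E_j}{j(j+1)}$.*

*Proof.* Through the end of block $j$, the predictions on $\mathcal I_j(G')$ coincide with those on $\mathcal I_0$. So on $\mathcal I_j(G')$,
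$$R_T(0)=-W_{j-1}+\frac{G'}h(W_j-W_{j-1}).$$
In case (i) this gives $W_j\le2W_{j-1}+E$. In case (ii) it gives $\frac{W_j}{j+1}\le\frac{W_{j-1}}j+\frac{E_j}{j(j+1)}$. Iterate from $W_0=0$. ∎

**Proof of Theorem 5.3.** We may assume $k<T$, since $\Phi(U)=UGT$ already at $k=T-1$. It suffices to prove separately the two lower bounds
$$\Omega\Big(UG\min\{T,\ m\ln(e+mU/\epsilon)\}\Big)\quad\text{and}\quad\Omega\Big(UG\min\Big\{T,\sqrt{T\ln(e+U\sqrt T/\epsilon)}\Big\}\Big).$$

*First bound.* Let $Z=mU/\epsilon$. If $Z\ge4$, take $h=G$ and $n=\min\{\lfloor T/m\rfloor,\lfloor\log_2(Z/2)\rfloor\}\ge1$. By (8) and Lemma D.1(i),
$$R_T(U)\ge nmGU-2^n\epsilon G\ge nmGU/2,$$
which has the required order.

If $Z<4$, consider two instances indexed by $\zeta\in\{\pm1\}$. The true gradient is $\zeta G$ in the first $m$ rounds and zero afterwards, and the first $k$ observations are replaced by zero. The first $m$ predictions do not depend on $\zeta$. So the two regrets against $u=-\zeta U$ average to $mGU$, which suffices.

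*Second bound.* This is the classical uncorrupted rate (Streeter & McMahan, 2012; Orabona, 2013). We include a proof that covers every $U$ and $T$.

A sum $Y$ of $b$ independent uniform signs has $\mathbb EY^2=b$ and $\mathbb EY^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\Pr(Y\ge\sqrt b/2)\ge3/32>1/11$.

Now let $Z=U\sqrt T/\epsilon$. If $Z\ge66$, take $n=\min\{T,\lfloor\log_{11}(Z/6)\rfloor\}\ge1$ and $b=\lfloor T/n\rfloor$. Let $g_t=\tilde g_t=-G\zeta_t$ with independent uniform signs $\zeta_t$ for $t\le nb$, and let later gradients be zero. Applying the preceding estimate to $n$ groups of $b$ signs shows that, with probability at least $11^{-n}$,
$$\sum_t\zeta_t\ge n\sqrt b/2\ge\sqrt{nT}/3.$$
The variable $\epsilon G-\sum_tg_tw_t$ is nonnegative by hypothesis and has mean $\epsilon G$. So it is at most $11^n\epsilon G\le UG\sqrt T/6$ for some outcome in this event. For that outcome, $R_T(U)\ge UG\sqrt{nT}/6$.

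If $Z<66$, use random signs in all $T$ rounds. The larger of $R_T(U)$ and $R_T(-U)$ has mean $UG\,\mathbb E|\sum_t\zeta_t|\ge3UG\sqrt T/32$, which suffices. ∎

**Proof of Theorem 5.4.** Suppose $ab<1/4$. Increasing $a$ slightly if needed, we may assume $a>0$. Fix $n$, put $h=1/n$ and $T=nm$, and let $m\to\infty$.

On $\mathcal I_j(jh)$ all true and observed gradients are bounded by $1$, and the total deviation is at most $m(j+1)/n$. So Lemma D.1(ii) applies with $E_j=am^2(j+1)^2/n^2+o(m^2)$. It gives
$$W_n\le a\omega_nm^2+o(m^2),\qquad\omega_n:=\frac{n+1}{n^2}\sum_{j=1}^n\frac{j+1}j.$$
Take $U=2am$ in (8) and compare with the assumed guarantee on $\mathcal I_0$:
$$(2-\omega_n)am^2\le4a^2bm^2+o(m^2).$$
Thus $4ab\ge2-\omega_n$ for every $n$. Since $\omega_n\to1$, this contradicts $ab<1/4$. ∎

**Proof of Theorem 6.6.** *(a)* Let $n=\lfloor T/m\rfloor\ge2$. The largest true gradient on $\mathcal I_j(jh)$ has norm $jh$. So (4) allows $E_j=A_kj^2h^2$ in Lemma D.1(ii), and
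$$W_n\le(n+1)A_kh^2\sum_{j=1}^n\frac j{j+1}\le A_kn^2h^2=:\Delta.$$
Take $U=2A_knh/m$. By (8), $R_T(U)\ge\Delta$ on $\mathcal I_0$.

Since $T\le2nm$, we have $ThU/16\le\Delta/4$. Also $A_0h^2\le\Delta/4$. Hence (4) with $i=0$ forces $B_0U^2\ge\Delta/2$, which is $A_kB_0\ge m^2/8$.

*(b)* Put $G'=2Th/m$ and $D=8A_0Th/m^2$. Show the learner $\tilde g_t=G'$ if $w_t\ge D$, and call such a round a *hit*. In all other rounds show $\tilde g_t=-h$.

Suppose there are at least $m$ hits. Regarding the observations as the true gradients, we get an uncorrupted instance with
$$R_T(0)\ge mG'D-ThD=2A_0G'^2.$$
This contradicts (4), so there are at most $k$ hits.

Now keep the same observations, but let the true gradient be $0$ on hits and $-h$ elsewhere. This instance has $k_{\rm count}\le k$ and $G=h$. Take $U=2D$. Each of the at least $T/2$ rounds that are not hits contributes at least $hD$ to the regret, so
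$$R_T(U)\ge\Delta':=ThD/2=4A_0T^2h^2/m^2.$$
Here $ThU/16=\Delta'/4$, and the side condition gives $A_kh^2\le\Delta'/4$. Hence (4) with $i=k$ forces $4B_kD^2\ge\Delta'/2$, which is $A_0B_k\ge m^2/128$. ∎

**Proof of Proposition 6.7.** Show the learner $-G'$ in the first $k$ rounds and zero afterwards. If these are the true gradients, the guarantee at $u=U=G'\sqrt{A/B}$ gives
$$G'\sum_{t\le k}w_t\ge(k-K')G'U-2AG'^2\ge AG'^2.$$
Now keep the observations, and let the true gradient be $1$ in the first $k$ rounds and zero afterwards. Then $R_T(0)=\sum_{t\le k}w_t\ge AG'$. ∎
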